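# Under Positivity, Jointree Thinning Saves at Most a Quadratic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Darwiche showed that unknown causal mechanisms can be exploited, by thinning a jointree, to compile exponentially smaller arithmetic circuits. He proposed fitting such circuits to data and using them to compute identifiable causal effects. The standard definition of identifiability assumes a strictly positive distribution, and we determine how much of the savings survives this assumption. Suppose a causal graph, with its chosen cardinalities, can generate even one strictly positive distribution. Then a thinned jointree of cost $c$ can be replaced by an ordinary jointree of cost at most $c^2$, and the exponent $2$ is optimal. If every endogenous variable has an exogenous parent of its own, causal treewidth equals treewidth. For binary variables of which only every $r$ need be jointly positive, the least causal treewidth among graphs of treewidth at least $t$ is $\min\{t/2,\ r+\log\log t\}\pm O(\log r)$. The limit extends beyond thinning. On every positive graph with common cardinality $d$, at most $k$ parents per variable and treewidth $w\ge2$, some mechanisms force every monotone circuit for the network polynomial to have at least $\frac13(\lfloor d/2\rfloor/\lceil k\log d\rceil)^{(w+1)/2}$ nodes. Finally, we show by example that relaxing mechanisms into probability tables can make every maximum-likelihood estimate wrong, even when the fit is exact.

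## 1 Introduction

Compiling a causal graph into an arithmetic circuit classically takes time exponential in treewidth. Darwiche [1, 2] showed that one can do better by using the fact that endogenous variables are functions of their parents, even when the functions are unknown. The method replicates mechanisms in a jointree and then *thins* its separators. Its complexity is governed by the *causal treewidth*, which can be $2$ when the treewidth is unbounded [1]. Later work made thinning systematic [3] and extended it to counterfactual reasoning [4].

The proposed use of these circuits is to fix the cardinalities of exogenous variables, estimate the parameters by maximum likelihood, and read causal effects off the circuit [1]; see also [5]. This is sound when the fitted model reproduces the observational distribution and the effect is identifiable. The definition of identifiability invoked in [1], that of [6, Def. 3.2.4], requires the observational distribution to be strictly positive. The requirement cannot simply be dropped [7], although it can be weakened for particular effects [8, 9]. Thinning thus draws on determinism among variables, while identification assumes that no determinism is visible among the observed ones. Our aim is to find out how far the two can be combined.

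For thinning, we obtain a tight answer. On graphs that can generate a strictly positive distribution, thinning can take the square root of the cost of inference, but it can do no more. For binary variables, we also find the tradeoff when positivity is required only of small sets. We then consider all monotone circuits for the network polynomial. When the variables share a large cardinality and have few parents, these obey the same square-root limit, up to a lower-order term in the exponent. A weaker exponential bound holds for every common cardinality, including $2$.

We know of no earlier lower bound on causal treewidth that grows with treewidth. Treewidth lower bounds are known for Bayesian networks [10], for compiled Boolean formulas [11], and for homomorphism polynomials and joins [12, 13]. They rely on tables or constraints that need not be mechanisms, and the example in [1] shows that they do not carry over to causal graphs in general. Known bounds on exogenous cardinalities [14, 15] say how many values suffice to generate all distributions of a graph. We ask only that one positive distribution be generated.

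We start with definitions in Section 2. Sections 3 and 4 treat thinning, Section 5 treats monotone circuits, and Section 6 treats estimation with relaxed mechanisms.

## 2 Causal Graphs, Positivity and Jointrees

A *causal graph* $G$ is a directed acyclic graph over exogenous variables $\mathbf U$, which have no parents, and endogenous variables $\mathbf V$, which are observed. Each variable comes with a finite cardinality of at least $2$. We write $\|\mathbf X\|$ for the number of instantiations of a set $\mathbf X$. Logarithms are to base $2$.

The *family* of a variable consists of the variable and its parents. The *moral graph* connects every two members of a family, and its treewidth is the treewidth of $G$.

A *parametrization* gives each exogenous variable a distribution, independently of the others. It gives each endogenous variable a *mechanism*, which is a function of its parents. A *world* is an instantiation of $\mathbf U$. Given the mechanisms, a world fixes all variables.

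**Definition 1.** A causal graph is *positive* if some parametrization gives positive probability to every instantiation of $\mathbf V$. It is *$r$-positive* if some parametrization does so for every instantiation of every set of at most $r$ endogenous variables.

A graph that is not positive cannot reproduce any strictly positive distribution, however its parameters are estimated.

Consider the family used in [1] to separate the two widths. It has edges $U_X\to X_i$, $U_Y\to Y_j$ and $X_i\to Z_{ij}\leftarrow Y_j$ for $i,j\le n$. With binary variables, it compiles into a circuit of size $O(n^2)$. But then only two instantiations of $X_1,\dots,X_n$ are possible. Making all of them possible requires $2^n$ values for $U_X$, and hence exponentially many parameters. One may hope that a different family avoids this problem. We will see that none does.

**Jointrees.** A *jointree* is a tree in which every node has one or three neighbors and every leaf hosts one family. Each exogenous family is hosted once. Each endogenous family is hosted at least once, and its copies are called *replicas*. A jointree is *ordinary* if every family is hosted exactly once.

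The separator of an edge consists of the variables that appear at leaves on both of its sides. The cluster $\mathrm{cls}(i)$ of a leaf is its family. The cluster of an internal node is the union of its adjacent separators. The clusters form a tree decomposition of the moral graph.

**Definition 2.** A *thinning* removes variables from separators subject to two conditions.

1. No exogenous variable is removed.
2. If an endogenous variable $X$ appears at a leaf, then this leaf is joined to a leaf hosting the family of $X$ by a (possibly empty) path whose thinned separators all contain $X$.

The thinned clusters $\mathrm{cls}^*(i)$ are defined from the thinned separators in the same way as before.

These conditions follow [3]. They hold before any variable is removed and are preserved by the thinning rules of [3], which are restated in [4, Section 2.3].

The *width* of a jointree, thinned or not, is the largest number of variables in a cluster minus $1$. Its *cost* is the total number of instantiations of its clusters, which is proportional to the size of the compiled circuit. The *causal treewidth* of $G$ is the least width of a thinned jointree. It never exceeds the treewidth [1].

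Some treatments allow only polynomially many replicas [3, 4]. Our results hold either way: the lower bounds allow any number of replicas, and the constructions use polynomially many.

## 3 Thinning Under Positivity

We first show that a thinned cluster determines the cluster it came from. Measuring a cluster by the variables that determine it is an idea found in work on functional dependencies in databases [16] and on deterministic graphical models [17].

**Lemma 1.** *Every variable in $\mathrm{cls}(i)\setminus\mathrm{cls}^*(i)$ is endogenous and has all its parents in $\mathrm{cls}(i)$. Hence, for any fixed mechanisms, at most $\|\mathrm{cls}^*(i)\|$ instantiations of $\mathrm{cls}(i)$ arise from worlds.*

*Proof.* Leaf clusters do not change, so let $i$ be internal and let $X\in\mathrm{cls}(i)\setminus\mathrm{cls}^*(i)$. By Condition 1, $X$ is endogenous. It appears at leaves in two of the three branches at $i$. No thinned separator adjacent to $i$ contains $X$, so the paths given by Condition 2 stay inside these branches. Both branches therefore host the family of $X$. Every parent of $X$ then appears in both branches and belongs to $\mathrm{cls}(i)$.

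By induction along a topological order, every variable in $\mathrm{cls}(i)$ is a function of $\mathrm{cls}^*(i)$. ∎

**Theorem 1.** *Let $G$ be positive, with arbitrary cardinalities. Every node of every thinned jointree for $G$ satisfies*

$$\|\mathrm{cls}(i)\|\le\|\mathrm{cls}^*(i)\|^2 .$$

*If a thinned jointree has cost $c$, then some ordinary jointree has cost at most $c^2$. If all variables have the same cardinality, the treewidth $w$ and causal treewidth $\kappa$ satisfy $\kappa\le w\le2\kappa+1$.*

*Proof.* Let $S=\|\mathrm{cls}^*(i)\|$. The exogenous part of $\mathrm{cls}(i)$ lies in $\mathrm{cls}^*(i)$, so it has at most $S$ instantiations. Let $\mathbf A$ be the endogenous part. Under a parametrization witnessing positivity, every instantiation of $\mathbf A$ arises from a world. Lemma 1 gives $\|\mathbf A\|\le S$, so $\|\mathrm{cls}(i)\|\le S^2$.

Summing over nodes, the unthinned cost is at most $c^2$. Now delete surplus replicas and suppress nodes with two neighbors. This gives an ordinary jointree and enlarges no cluster.

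With a common cardinality, the inequality reads $|\mathrm{cls}(i)|\le2|\mathrm{cls}^*(i)|$, which gives $w+1\le2(\kappa+1)$. ∎

**Tightness.** The following family will be used throughout the paper. The graph $H(s,m)$, for $s,m\ge1$, has a *core* of exogenous variables $U_1,\dots,U_s$ and endogenous variables $X_1,\dots,X_m$. Each $X_i$ has all the $U_j$ as parents. For each pair $\{A,B\}$ of core variables, there is an endogenous variable $Z_{AB}$ whose parents are $A$, $B$ and a fresh exogenous variable $W_{AB}$. The core is a clique of the moral graph, so the treewidth is at least $s+m-1$.

We build a thinned jointree as follows. For each pair $\{A,B\}$, form a *block*: a binary subtree whose leaves host the families of $Z_{AB}$ and $W_{AB}$, and a replica for each endogenous member of the pair. Join the blocks, one leaf for each $U_j$, and one *evidence leaf* hosting the family of each $X_i$, by an arbitrary binary tree. Keep $X_i$ only on the paths inside blocks that lead from its replica to the leaf of $Z_{AB}$.

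Both conditions of Definition 2 hold. The thinning can also be produced by the rules of [3]: cut $X_i$ at each edge that attaches a block, and then prune its dangling occurrences.

An internal cluster contains only the $U_j$ and, inside a block, the variables $A$, $B$ and $W_{AB}$. A leaf cluster has at most $\max\{4,s+1\}$ variables. This jointree therefore has width at most $s+2$ and $O((s+m)^2)$ nodes.

**Theorem 2.** *For every $s\ge1$ and $d\ge2$, there is a positive causal graph with common cardinality $d$ and at most three parents per variable such that every ordinary jointree has cost at least $d^{2s}$, while some thinned jointree has width at most $s+2$ and cost $O(s^2d^{s+3})$. The exponent in Theorem 1 is therefore optimal, even for binary variables.*

*Proof.* Take $H(s,s)$ and delete the edges $U_j\to X_i$ for $j\ne i$. The core is still a clique of $2s$ variables, so some cluster of every ordinary jointree contains it. The construction above still applies. With uniform exogenous distributions, the mechanisms $X_i=U_i$ and $Z_{AB}=W_{AB}$ make $\mathbf V$ uniform. ∎

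**Private Noise.** We say that $G$ has *private noise* if every endogenous variable $X$ has an exogenous parent $W_X$ with no other children. This is the usual convention in causal inference, where such parents are often left undrawn. It permits any pattern of confounding through the other exogenous variables.

**Theorem 3.** *If $G$ has private noise, its causal treewidth equals its treewidth.*

*Proof.* Take a thinned jointree of width $\kappa$, and let $B(i)$ be $\mathrm{cls}(i)$ with all the variables $W_X$ deleted. If $X\in B(i)\setminus\mathrm{cls}^*(i)$, then $W_X\in\mathrm{cls}(i)$ by Lemma 1, and so $W_X\in\mathrm{cls}^*(i)$ by Condition 1. Charging each such $X$ to $W_X$ gives $|B(i)|\le|\mathrm{cls}^*(i)|\le\kappa+1$.

The sets $B(i)$ form a tree decomposition of the moral graph without the $W_X$. For each $X$, put $W_X$ back at one leaf hosting the family of $X$. That leaf regains its original cluster, which has at most $\kappa+1$ variables. The result is a tree decomposition of the whole moral graph of width at most $\kappa$. ∎

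**Approximate Fits.** Exact reproduction of the data is not essential if the data is noisy enough. Let $h>0$, and suppose the data distribution satisfies $P(\mathbf a)\le\|\mathbf A\|^{-h}$ for all $\mathbf A\subseteq\mathbf V$ and all instantiations $\mathbf a$. Suppose some parametrization is within total variation distance $1/2$ of $P$.

With $S$ and $\mathbf A$ as in the proof of Theorem 1, this parametrization is supported on at most $S$ instantiations of $\mathbf A$. These must have probability at least $1/2$ under $P$. Hence $S\|\mathbf A\|^{-h}\ge1/2$, and

$$\|\mathrm{cls}(i)\|\le S\,(2S)^{1/h}.$$

For fixed $h$, the savings are again polynomial.

## 4 Thinning Under Weaker Positivity

A particular causal effect may be identifiable under less than strict positivity [8, 9]. We next ask what it costs to require positivity only of sets of $r$ variables. Let $\kappa(t,r)$ be the least causal treewidth of an $r$-positive causal graph with binary variables and treewidth at least $t$. The two counting arguments below are classical for covering arrays [18].

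**Theorem 4.** *For all $t\ge16$ and $r\ge2$,*

$$\kappa(t,r)=\min\{\,t/2,\ r+\log\log t\,\}\pm O(\log r).$$

*Proof.* For the lower bound, take an $r$-positive graph of treewidth at least $t$ and a thinned jointree of width $s-1$. We may assume $s<t/2$. Some unthinned cluster has at least $t+1$ variables, of which at most $s$ are exogenous. It therefore has $m>t/2+1>s$ endogenous variables.

Fix a parametrization witnessing $r$-positivity, and list the possible instantiations of these $m$ variables as the rows of a table. By Lemma 1, there are at most $2^s$ rows. Every $\min\{m,r\}$ columns show all their patterns, so $\min\{m,r\}\le s$. Since $m>s$, this gives $r\le s$.

Group the rows by their values in $r-2$ fixed columns. Some group has at most $2^{s-r+2}$ rows. By $r$-positivity, any two of the remaining $m-r+2$ columns differ within this group. Hence

$$s\ge r-2+\log\log(m-r+2).$$

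If $r\le t/4$, then $m-r+2\ge t/4$, and so $s\ge r+\log\log t-3$. If $r>t/4$, then $\log\log t=O(\log r)$, and $s\ge r$ suffices.

For the upper bound, Theorem 2 with $s=\lceil(t+1)/2\rceil$ gives $\kappa(t,r)\le t/2+3$ for every $r$. It remains to treat the case $r+\log\log t\le t/2$. Take $H(s,t)$ with

$$s=r+\lceil\log(r\ln 2t)\rceil ,$$

uniform exogenous distributions, $Z_{AB}=W_{AB}$, and independent uniformly random mechanisms for the $X_i$. A given pattern on $r$ given variables $X_i$ is missed with probability

$$(1-2^{-r})^{2^s}<e^{-2^{s-r}}\le(2t)^{-r}.$$

There are at most $(2t)^r$ choices of variables and pattern, so some mechanisms miss none. The graph is then $r$-positive and has treewidth at least $t$. Its causal treewidth is at most $s+2=r+\log\log t+O(\log r)$. ∎

Up to the error term, each additional order of positivity adds one to the best possible causal treewidth, until half the treewidth is reached. For binary variables, even pairwise positivity rules out bounded causal treewidth with unbounded treewidth. For constant $r$, however, exponential savings remain possible.

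## 5 Monotone Circuits Under Positivity

We next ask whether a different compilation method could beat the square root. Fix the mechanisms of $G$. Following [19], the *network polynomial* is

$$F=\sum_{\mathbf u}\ \prod_{U\in\mathbf U}\theta_{u}\prod_{X\in\mathbf V}\lambda_{X(\mathbf u)},$$

where $u$ is the value of $U$ in world $\mathbf u$, and $X(\mathbf u)$ is the value of $X$ in that world. There is one formal parameter $\theta$ for each value of each exogenous variable, and one formal indicator $\lambda$ for each value of each endogenous variable.

A *monotone circuit* has binary addition and multiplication nodes. Its leaves are parameters, indicators or nonnegative constants. A circuit compiled by thinning, with each evidence factor attached to one leaf, becomes a monotone circuit for $F$ once the mechanisms are substituted into it. Our bounds apply even to circuits that are built with knowledge of the mechanisms.

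**Theorem 5.** *Let $G$ be positive, with common cardinality $d\ge2$, at most $k$ parents per variable and treewidth $w\ge2$. For each bound below, there are mechanisms for which every monotone circuit computing $F$ has at least that many nodes.*

*(a) $\frac13\rho^{(w+1)/2}$, where $\rho=\lfloor d/2\rfloor/\lceil k\log d\rceil$. If $G$ has private noise, this improves to $\frac13\rho^{w}$.*

*(b) $2^{\Omega(w/(k\log^{c}w))}$, where $c$ is an absolute constant.*

Ordinary variable elimination gives circuits of size $O(nd^{w+1})$ on $n$ variables. When $d\to\infty$ and $k=d^{o(1)}$, part (a) gives $d^{(1-o(1))(w+1)/2}$, uniformly over all positive graphs. By Theorem 2, the factor $1/2$ in this exponent cannot be increased. The proof rests on two lemmas.

**Positivity as a Matching.** With a common cardinality, positivity is a property of the graph that can be tested in polynomial time.

**Lemma 2.** *A causal graph with a common cardinality is positive iff one can assign to each endogenous variable $X$ an exogenous parent $U_X$, with distinct variables receiving distinct parents.*

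*Proof.* Given such an assignment, use $X=U_X$ and uniform exogenous distributions.

Conversely, let $\mathbf A\subseteq\mathbf V$, and let $\mathbf N$ be the set of exogenous parents of variables in $\mathbf A$. Fix an instantiation of $\mathbf V\setminus\mathbf A$. By positivity, it occurs together with each of the $d^{|\mathbf A|}$ instantiations of $\mathbf A$. Among the worlds that produce it, the values of $\mathbf N$ determine those of $\mathbf A$, by induction along a topological order. Hence $|\mathbf N|\ge|\mathbf A|$, and Hall's theorem applies. ∎

Fix such an assignment. Define the *source* of a variable by $\sigma(U)=U$ for exogenous $U$ and $\sigma(X)=U_X$ for endogenous $X$. Let $E_X$ be the set of sources of the parents of $X$. It contains $U_X$ and has at most $k$ members.

Let $\Gamma$ be the graph on $\mathbf U$ in which each $E_X$ is made a clique. Replacing each bag of a tree decomposition of $\Gamma$ by its preimage under $\sigma$ gives a tree decomposition of the moral graph. Since each source has at most two preimages,

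$$\mathrm{tw}(\Gamma)+1\ge(w+1)/2. \tag{1}$$

With private noise, we choose $U_X=W_X$. Then $\Gamma$ is isomorphic to the moral graph with the $W_X$ deleted. The neighbors of each $W_X$ form a clique, so they lie in a common bag, and $W_X$ can be restored in a new bag with one more variable. In this case,

$$\mathrm{tw}(\Gamma)+1\ge w. \tag{2}$$

**Rectangles.** We identify an instantiation with the product of the parameters and indicators of its values. A *rectangle* is given by a partition of the variables into two sides and a set of instantiations for each side. It consists of all combinations of one instantiation from each set. Given $\ell\ge1$, a rectangle *confines* a variable if that variable takes at most $\ell$ values in it.

Covering the monomials of a circuit by rectangles is standard [20]. The idea of reading a tree decomposition off a parse tree is taken from [12].

**Lemma 3.** *Let $R$ be a nonempty set of instantiations of all variables, and suppose a monotone circuit with $N$ nodes computes a polynomial whose monomials are exactly $R$. Let $\Lambda$ be a graph on some of the variables. Suppose that every rectangle contained in $R$ that has the two ends of an edge of $\Lambda$ on different sides confines one of them. Then $R$ is covered by at most $3N$ rectangles, each of which confines at least $\mathrm{tw}(\Lambda)+1$ vertices of $\Lambda$.*

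*Proof.* Simplify the circuit so that no node computes zero and every node reaches the output. On each wire entering an addition node, insert a new node that multiplies by $1$. There are now at most $3N$ nodes, and every child of an addition node has no other parent.

Let $M(g)$ be the set of monomials of node $g$. Define its set of *contexts* $C(g)$ from the top down. The output has the single context $1$. A parent $h$ of $g$ contributes $C(h)$ if it is an addition, and $C(h)\cdot M(g')$ if $h=g\times g'$.

Nothing cancels, so $R(g)=M(g)\cdot C(g)$ is contained in $R$. Every member of $R$ mentions each variable exactly once. Therefore all of $M(g)$ instantiates one set of variables, the *scope* of $g$, and all of $C(g)$ instantiates its complement. So $R(g)$ is a rectangle. For a child $g$ of $h$, the definitions give

$$R(h)\subseteq R(g)\ \text{ if $h$ is a multiplication},\qquad R(g)\subseteq R(h)\ \text{ if $h$ is an addition}. \tag{3}$$

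Fix an instantiation in $R$ and a parse tree that produces it. This tree starts at the output and keeps both children of each multiplication and one child of each addition. It has exactly one leaf for each variable, and the instantiation lies in $R(g)$ for each of its nodes $g$. Give each node $g$ the bag consisting of the vertices of $\Lambda$ confined by $R(g)$. We claim that this is a tree decomposition of $\Lambda$.

Consider a vertex $Y$. It takes a single value in the rectangle of its own leaf. As we move away from that leaf, its set of values can only grow, for the following reasons.

- On the path up to the output, this set is the projection of $M(g)$ onto $Y$. It is unchanged at a multiplication and can only grow at an addition.
- Every other step goes down from a node $h$ to a child $g$ whose scope omits $Y$. If $h$ is a multiplication, then $R(h)\subseteq R(g)$. If $h$ is an addition, then $Y$ lies outside both scopes and $C(g)=C(h)$.

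The bags containing $Y$ therefore form a subtree that includes its leaf.

Now consider an edge $\{Y,Y'\}$ of $\Lambda$ and the path between the two leaves. Every node on this path except the topmost has exactly one of $Y,Y'$ in its scope, so its bag contains one of them by assumption. The topmost node is a multiplication, so by (3) its bag contains the bags of its children.

The path is thus covered by an initial segment whose bags contain $Y$ and a final segment whose bags contain $Y'$. If the segments overlap, some bag contains both. Otherwise they end at adjacent nodes. By (3), the rectangle of one of these nodes is contained in that of the other, and the smaller rectangle confines both variables.

This proves the claim. Some node $g$ of the parse tree therefore has a bag of at least $\mathrm{tw}(\Lambda)+1$ vertices, and $R(g)$ contains the chosen instantiation. ∎

In both parts of Theorem 5, we restrict the exogenous variables to a subset of their values by setting the other parameters to zero. This does not enlarge the circuit. We let $R$ be the set of complete instantiations arising from the remaining worlds. Mechanisms are arbitrary on inputs that no longer arise.

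Part (a) uses random functions without large constant blocks; random relations play a similar role in [13].

*Proof of Theorem 5(a).* Let $q=\lfloor d/2\rfloor$ and $\ell=\lceil k\log d\rceil$. We may assume $q\ge\ell$, since the bounds are trivial otherwise. Restrict the exogenous variables to $[q]=\{1,\dots,q\}$.

For each $X$, we choose a function $\phi_X:[q]^{E_X}\to\{0,1\}$ with the following property. Split $E_X$ into two nonempty parts, and take any sets $\mathcal S$ and $\mathcal T$ of $\ell+1$ instantiations of the first and second part, respectively. Then for some $\mathbf t\in\mathcal T$, the function $\phi_X(\cdot,\mathbf t)$ is not constant on $\mathcal S$.

Such a function exists. There are at most $2^kq^{k(\ell+1)}$ choices of the split, $\mathcal S$ and $\mathcal T$. A random function fails on each with probability $2^{-\ell(\ell+1)}\le(2q)^{-k(\ell+1)}$. The total failure probability is at most $2^{-k\ell}<1$.

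Identify $2q$ values of each endogenous variable with $[q]\times\{0,1\}$, and set

$$X=\big(U_X,\ \phi_X(E_X)\big).$$

This is a function of the parents of $X$. Indeed, an exogenous parent is its own source, and an endogenous parent shows the value of its source in its first coordinate.

We apply Lemma 3 with $\Lambda=\Gamma$. Suppose a rectangle contained in $R$ has two members of $E_X$ on different sides and confines neither. Call the side containing $X$ the second side. The projections of the two sides onto their parts of $E_X$ each have more than $\ell$ elements, so we can choose $\mathcal S$ and $\mathcal T$ from them.

Each $\mathbf t\in\mathcal T$ extends to an instantiation of the second side, which fixes the value of $X$. That instantiation combines with every instantiation of the first side. So $\phi_X(\cdot,\mathbf t)$ is constant on $\mathcal S$ for every $\mathbf t\in\mathcal T$, a contradiction.

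Lemma 3 now covers $R$ by at most $3N$ rectangles, each confining at least $\mathrm{tw}(\Gamma)+1$ exogenous variables. Each such rectangle accounts for at most a fraction $(\ell/q)^{\mathrm{tw}(\Gamma)+1}$ of the worlds. Hence $3N\ge\rho^{\mathrm{tw}(\Gamma)+1}$, and (1) and (2) give the two bounds. ∎

Part (b) encodes independent sets, whose hardness on graphs of bounded degree goes back to work such as [11, 21]. It also uses the following theorem of Chekuri and Chuzhoy [22]: for an absolute constant $c$, every graph of treewidth $t\ge2$ has a subgraph of maximum degree at most $3$ and treewidth $\Omega(t/\log^c t)$.

*Proof of Theorem 5(b).* Let $\Gamma'$ be the graph on $\mathbf U$ that joins each $U_X$ to the other members of $E_X$. Take a tree decomposition of $\Gamma'$, and add $E_X$ to every bag that originally contained $U_X$. The bags containing any given vertex remain connected, because each added occurrence comes from a neighbor in $\Gamma'$. The result is a tree decomposition of $\Gamma$ with bags at most $k$ times larger.

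By (1), $\mathrm{tw}(\Gamma')+1\ge(w+1)/(2k)$. The bound is trivial when $w/k$ is below a constant. Otherwise, [22] gives a spanning subgraph $\Gamma_0$ of $\Gamma'$ with maximum degree at most $3$ and treewidth $t_0=\Omega(w/(k\log^cw))$.

Restrict the exogenous variables to $\{0,1\}$. Call a parent $Y$ of $X$ an *inhibitor* if $\sigma(Y)$ is adjacent to $U_X$ in $\Gamma_0$. Let $X=1$ if $U_X=1$ and all inhibitors of $X$ are $0$, and let $X=0$ otherwise.

Let $\Lambda$ join each $X$ to $U_X$ and to its inhibitors. Contracting the edges $\{X,U_X\}$ yields $\Gamma_0$, so $\mathrm{tw}(\Lambda)\ge t_0$. Each edge of $\Lambda$ has an impossible pair of values: $(X,U_X)=(1,0)$, or $(X,Y)=(1,1)$ for an inhibitor $Y$. A rectangle that has the two ends on different sides and fixes neither would contain all four pairs. So Lemma 3 applies with $\ell=1$.

We now choose a random world. Mark each vertex of $\Gamma_0$ independently with probability $1/2$, and set $U=1$ iff $U$ is marked and none of its neighbors is. The vertices with value $1$ form an independent set. By induction along a topological order, every variable then equals its source.

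Each $U$ takes either value with probability at most $15/16$. The values of vertices at pairwise distance at least $3$ are mutually independent.

A rectangle that fixes $t_0+1$ variables therefore prescribes the values of at least $(t_0+1)/2$ sources in this random world. A ball of radius $2$ in $\Gamma_0$ has at most $10$ vertices, so at least a tenth of these sources can be chosen at pairwise distance at least $3$. The rectangle has probability at most $(15/16)^{(t_0+1)/20}$. Hence $3N\ge(16/15)^{(t_0+1)/20}$. ∎

## 6 Estimation with Relaxed Mechanisms

One route around Theorem 1 remains. Gradient descent and EM, which [1] suggests for estimation, naturally search over conditional probability tables. One could keep a small thinned circuit and accept such tables in place of mechanisms. We call these parametrizations *relaxed*. Thinning is not claimed to be valid for them, but they can produce positive distributions, and one might trust a relaxed estimate that fits the data perfectly. We next show that this would be a mistake.

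Take $H(1,m)$ with binary variables and the thinned jointree of Section 3. The graph has treewidth at least $m$, and the circuit has size $O(m^2)$. Attach the indicators of each $X_i$ to its evidence leaf.

Under a relaxed parametrization, this circuit computes the distribution of a Bayesian network in which each block has its own unobserved copies of the $X_i$ it uses. To see this, rename the variable of each replica: the thinned jointree becomes an ordinary jointree for that network. The copies of $X_i$ and the observed $X_i$ share one table and are independent given $U_1$.

We code endogenous values as $\pm1$ and write $Z$ for $Z_{X_1X_2}$. The *effect* of $X_1$ on $Z$ is

$$\Pr(Z=1\mid do(X_1=1))-\Pr(Z=1\mid do(X_1=-1)).$$

The circuit evaluates it by substituting a constant mechanism for all replicas of $X_1$.

**Theorem 6.** *For all $m\ge2$ and $0<\gamma<1$, there is a structural causal model on the graph $H(1,m)$, with larger exogenous cardinalities than the circuit uses, that has the following properties.*

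1. *Its distribution $P$ over $\mathbf V$ is strictly positive.*
2. *The effect of $X_1$ on $Z$ is identifiable and lies in $(0,\gamma)$.*
3. *Some relaxed parametrization of the circuit reproduces $P$ exactly.*
4. *Every relaxed parametrization that reproduces $P$ reports an effect of $1$.*

Since the relaxed circuit is a normalized distribution, these exact fits are precisely the maximum-likelihood estimates under infinite data.

*Proof.* Let $a=\sqrt\gamma$ and $b=a/2$. We define $P$ by a relaxed parametrization, which gives Property 3. Let $U_1$ be uniform on $\pm1$, with $E[X_1\mid U_1]=aU_1$ and $E[X_2\mid U_1]=bU_1$. Let $Z$ equal its block's copy of $X_1$. Let all other endogenous variables be independent fair coins.

The distribution $P$ is strictly positive and invariant under negating all variables. Moreover,

$$E[X_1X_2]=ab,\qquad E[X_1Z]=a^2,\qquad E[X_2Z]=ab. \tag{4}$$

The same $P$ is generated by a true structural causal model on this graph. Let $U_1$ encode $(X_1,\dots,X_m)$. Let $W_{X_1X_2}$ encode four independent responses, one drawn from each $P(Z\mid x_1,x_2)$, and let $Z$ be the response selected by its parents. Let each other $Z_{AB}$ equal a fair coin $W_{AB}$.

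The variable $X_2$ is a back-door for the effect of $X_1$ on $Z$, so this effect is identifiable. By symmetry, $E[Z\mid x_1,x_2]$ is an odd function on $\{\pm1\}^2$, so it has the form $\beta x_1+\beta'x_2$. The effect equals $\beta$. By (4), $\beta+ab\beta'=a^2$ and $ab\beta+\beta'=ab$. Hence

$$\beta=\frac{a^2(1-b^2)}{1-a^2b^2}\in(0,\gamma).$$

This proves Properties 1 and 2.

Now take any relaxed parametrization of the circuit that reproduces $P$. The observed $X_1$, $X_2$ and $Z$ are independent given the binary variable $U_1$. They are correlated by (4), so $U_1$ is not constant. Let $T$ be $U_1$ rescaled to mean $0$ and variance $1$. The three variables have mean $0$, so their conditional means have the form $\alpha_1T$, $\alpha_2T$ and $\alpha_3T$.

By (4), $\alpha_1\alpha_2=\alpha_2\alpha_3=ab$ and $\alpha_1\alpha_3=a^2$. After negating $T$ if necessary, $\alpha_1=\alpha_3=a$ and $\alpha_2=b$. Also, $0=E[X_1X_2Z]=a^2b\,E[T^3]$. A two-valued variable with mean $0$, variance $1$ and third moment $0$ is uniform on $\pm1$, so this holds for $T$.

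Let $\psi(x_1,x_2)\in[-1,1]$ be the mean of $Z$ when its block's copies take the values $x_1,x_2$. Given $T$, they take these values with probability $(1+aTx_1)(1+bTx_2)/4$. Therefore

$$a=E[TZ]=\frac14\sum_{x_1,x_2}\psi(x_1,x_2)(ax_1+bx_2)\le\frac14\sum_{x_1,x_2}|ax_1+bx_2|=a.$$

Since $a>b>0$, equality forces $\psi(x_1,x_2)=x_1$. The circuit thus reports an effect of $1$. ∎

One could instead attach indicators to every replica, but then no exact fit to positive data exists. Each entry $\theta_{x_i\mid u_1}$ is raised to a power of at least $2$ in the value of a complete instantiation. These values sum to $1$ only if every $X_i$ is a function of $U_1$, and in that case at most two instantiations of $X_1,\dots,X_m$ are possible.

## 7 Conclusion

We determined what thinning can gain on causal graphs that are able to fit a strictly positive distribution. The gain is at most quadratic, this is attained, and private noise removes the gain in width altogether. For binary variables, exponential gains return under positivity of small order, at the rate given by Theorem 4. For a large common cardinality and few parents, no monotone circuit for the network polynomial does substantially better than the square root.

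Exponential savings from thinning must therefore be sought in models that rule out some instantiations of their endogenous variables. This makes identification criteria that tolerate determinism, such as those of [8, 9], necessary for using these savings in causal inference.

Two questions remain open. For small cardinalities, our bound on general monotone circuits loses a factor of $k\log^cw$ in the exponent, and we do not know whether the square-root limit holds there. Our arguments also do not cover circuits with subtraction.
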